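Claude

*Autonomous unpublished manuscript*

Research Article

# Lipschitz quasimonotone vector variational inequalities: existence on weakly compact convex sets and strong convergence in smooth uniformly convex spaces

**Abstract:** We study the weak vector variational inequality problem (VVIP) for an operator that is quasimonotone with respect to a closed convex cone with nonempty interior. No scalarization of such an operator need be quasimonotone, and the space of criteria may be infinite-dimensional. For a Lipschitz operator on a bounded, closed and convex subset of a smooth and uniformly convex Banach space, we give an algorithm that converges strongly to a solution. It solves only convex subproblems and does not assume a Minty solution. If the space is also 2-uniformly convex, a variant finds an $\varepsilon$-solution in $O(\varepsilon^{-6})$ iterations, independently of the dimension and of the number of criteria. We also prove that the VVIP with a locally Lipschitz quasimonotone operator is solvable on every nonempty weakly compact convex subset of a Banach space, without complete continuity. An example shows that this fails under weak quasimonotonicity.

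**Keywords:** vector variational inequality, vector equilibrium problem, quasimonotone mapping, strong convergence, iteration complexity, Banach space

**MSC 2020:** 47J20, 47J25, 65K15, 90C29

## 1 Introduction

Let $E$ and $Y$ be real Banach spaces, and let $\mathcal L(E,Y)$ be the space of bounded linear operators between them. Let $C\subset E$ be nonempty, closed and convex, and let $P\ne Y$ be a closed convex cone in $Y$ with nonempty interior. For $F:C\to\mathcal L(E,Y)$, the (weak) vector variational inequality problem (VVIP), which goes back to Giannessi [2], asks for $x\in C$ such that

$$F(x)(y-x)\notin-\operatorname{int}P,\qquad\forall y\in C.\tag{1}$$

For $P=\mathbb R^m_+$, this says that no feasible direction improves all $m$ criteria at once. Problem (1) is a case of the weak vector equilibrium problem for a bifunction $\Theta:C\times C\to Y$, namely

$$\Theta(x,y)\notin-\operatorname{int}P,\qquad\forall y\in C.\tag{2}$$

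Taking $\Theta(x,y)=f(x,y)+\langle y-x,\psi(x)\rangle e+\chi(y)-\chi(x)$ with $e\in\operatorname{int}P$ gives the weak generalized vector mixed equilibrium problem (GVMEP). In the *strong* forms of these problems, the left-hand side must belong to $P$.

Mewomo and Oyewole [1] proposed a Banach space algorithm that combines two extensions of the classical monotone theory: a vector equilibrium problem and a semistrictly quasimonotone variational inequality. The two extensions do not meet there, since the vector problem is monotone and the quasimonotone problem is scalar. We ask whether a problem that is both vector-valued and quasimonotone can be solved.

The usual tools do not answer this question. The resolvent used in [1], which comes from Shan and Huang [3], targets strong solutions. These fail to exist even for the constant operator $F(x)d=(d,-d)$ on $[-1,1]$ with $P=\mathbb R^2_+$. Methods for nonmonotone scalar problems [4–7] rely on a Minty solution, that is, a point which none of their cutting half-spaces removes. The vector extragradient methods of Iusem and Mohebbi [8] rest on the same mechanism. In (1), however, a solution may violate the cuts of different criteria at different points. Nor can one fix a weighting of the criteria, because every weighting may fail to be quasimonotone (Example 4.1). Finally, multiobjective descent methods [9] require $F$ to be a derivative.

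There is a related gap in the existence theory [10–13]. Proofs by the Knaster–Kuratowski–Mazurkiewicz principle need compactness of the sets $\{x\in C:F(y)(y-x)\notin-\operatorname{int}P\}$. These sets need not be convex, and if $Y$ is infinite-dimensional they need not be weakly closed. The results known to us therefore add a hypothesis, such as norm compactness of $C$, complete continuity of the operators $F(y)$, weak closedness of $Y\setminus(-\operatorname{int}P)$, or generalized monotonicity of a fixed scalarization.

In this paper, we prove three results for a quasimonotone operator $F$ and any cone $P$ as above.

1. If $E$ is smooth and uniformly convex, $C$ is bounded and $F$ is Lipschitz, then Algorithm 3.1 stops at, or converges strongly to, a solution of (1) (Theorem 3.6).
2. If, in addition, $E$ is 2-uniformly convex, then a simpler variant finds an $\varepsilon$-solution in $O(\varepsilon^{-6})$ iterations. The bound does not involve the dimensions of $E$ and $Y$ (Theorem 3.8).
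3. In every Banach space, (1) has a solution if $C$ is weakly compact and $F$ is locally Lipschitz (Theorem 3.9).

To our knowledge, these are the first convergence and complexity results for this class of vector problems, and the first existence theorem for it that needs none of the added hypotheses above.

We do not measure progress by the distance to a solution. We use instead the distance from an anchor point to the convex set

$$K(x)=\{y\in C:F(x)(y-x)\in-P\}.\tag{3}$$

Quasimonotonicity implies that this distance does not decrease, to first order, when $x$ moves toward the projection of the anchor onto $K(x)$. Once $x$ is close to that projection, a step that improves all criteria increases the distance. Since $C$ is bounded, the iterates must become approximate solutions.

Several ingredients are borrowed. Projecting onto all linearized inequalities at once is the total relaxation of He et al. [14], also used in [1]; we apply it to the criteria rather than the constraints. Projecting an anchor onto a cut is familiar from Haugazeau-type methods [15], and our descent direction is a version of that in [9]. The anchor update is modelled on the Borwein–Preiss variational principle [16]. The use of a differentiability point of a value function to obtain a maximizer follows Ekeland and Lebourg [17].

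Section 2 fixes notation and lists the known results we use. Section 3 contains the algorithms and proofs, Section 4 gives two examples, and Section 5 discusses the scope of the results.

## 2 Preliminaries

**Definition 2.1.** (cf. [11,12]) The operator $F:C\to\mathcal L(E,Y)$ is called:

(i) *weakly pseudomonotone* if $F(x)(y-x)\notin-\operatorname{int}P$ implies $F(y)(y-x)\notin-\operatorname{int}P$;

(ii) *quasimonotone* if $F(x)(y-x)\in\operatorname{int}P$ implies $F(y)(y-x)\in P$;

(iii) *weakly quasimonotone* if $F(x)(y-x)\in\operatorname{int}P$ implies $F(y)(y-x)\notin-\operatorname{int}P$.

Each implication is required for all $x,y\in C$. We have (i) $\Rightarrow$ (ii) $\Rightarrow$ (iii), and every $P$-monotone operator satisfies (i). For $Y=\mathbb R$ and $P=[0,\infty)$, both (ii) and (iii) are ordinary quasimonotonicity.

Fix $e\in Y$ such that $e+v\in P$ whenever $\|v\|\le1$, and put $\tau(v)=\inf\{t\in\mathbb R:te-v\in P\}$. For $\mathbb R^m_+$ with the maximum norm, one may take $e=(1,\dots,1)$, and then $\tau(v)=\max_iv_i$.

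**Lemma 2.2.** [18] *The function $\tau$ is finite and sublinear, and $\tau(v+te)=\tau(v)+t$. Moreover, $\tau(v)\le0$ if and only if $v\in-P$, and $\tau(v)<0$ if and only if $v\in-\operatorname{int}P$.*

Our choice of $e$ gives $\tau(v)\le\|v\|$, so $\tau$ is 1-Lipschitz. Define

$$\sigma(x,d)=\tau(F(x)d),\qquad\theta(x)=\sup_{y\in C}\big(-\sigma(x,y-x)\big)\ge0.$$

Then $K(x)=\{y\in C:\sigma(x,y-x)\le0\}$ is closed and convex and contains $x$. The point $x$ solves (1) exactly when $\theta(x)=0$. We call $x$ an *$\varepsilon$-solution* if $\theta(x)\le\varepsilon$, that is, if

$$F(x)(y-x)+\varepsilon e\notin-\operatorname{int}P,\qquad\forall y\in C.$$

If $E$ is reflexive, smooth and strictly convex, the normalized duality mapping $J:E\to E^*$ is a bijection. As usual, $\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$. For $a\in E^*$, put

$$g_a(y)=\|y\|^2-2\langle y,a\rangle=\phi(y,J^{-1}a)-\|a\|^2.$$

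**Lemma 2.3.** [19] *Let $E$ be reflexive, smooth and strictly convex, and let $K\subset E$ be nonempty, closed and convex. Then $g_a$ has a unique minimizer $q$ on $K$, the generalized projection $\Pi_KJ^{-1}a$, and*

$$g_a(p)\ge g_a(q)+\phi(p,q),\qquad\forall p\in K.\tag{4}$$

**Lemma 2.4.** [20,21] *Let $E$ be smooth and uniformly convex. There is a continuous, convex and strictly increasing function $\omega$ on $[0,2]$, with $\omega(0)=0$, such that*

$$\phi(x,y)\ge\omega(\|x-y\|)\qquad\text{for }\|x\|,\|y\|\le1.\tag{5}$$

*If $E$ is 2-uniformly convex, one can take $\omega(b)=\nu b^2$ with $\nu\in(0,1]$.*

We assume $E\ne\{0\}$. Taking $y=0$ in (5) then gives $\omega(b)\le b^2$ for $b\le1$.

A norm is *locally uniformly convex* if $\|x_n\|^2+\|p\|^2-2\|(x_n+p)/2\|^2\to0$ implies $x_n\to p$. The next lemma is needed only for Theorem 3.9.

**Lemma 2.5.**

(a) [22] *Every weakly compact subset of a Banach space lies in the image of the unit ball of a reflexive space under a bounded injective linear operator.*

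(b) [23] *Every reflexive Banach space has an equivalent norm that is smooth and locally uniformly convex.*

(c) [16] *A continuous real function $V$ on a reflexive Banach space $Z$ has a Fréchet supergradient at a dense set of points $a$. That is, there is $\zeta\in Z^*$ with $V(a+c)\le V(a)+\langle c,\zeta\rangle+o(\|c\|)$.*

(d) [24] *Let $\Phi$ be a bounded, upper semicontinuous function on $C$, and let $x'\in C$ and $\lambda>0$. There is $x\in C$ such that $\Phi(x)\ge\Phi(x')$ and $\Phi(y)\le\Phi(x)+\lambda\|y-x\|$ for all $y\in C$.*

## 3 Main result

Until Theorem 3.9, the space $E$ is reflexive, smooth and strictly convex, the set $C$ is bounded, and $F$ is quasimonotone and Lipschitz in the operator norm.

Choose $c\in C$ and $R,L>0$ such that $\operatorname{diam}C\le R$, $F$ is $L$-Lipschitz and $\|F(x)\|\le LR$ on $C$. Replace $C$ by $(C-c)/R$ and $F$ by $F(c+R\,\cdot)/(LR)$. This preserves quasimonotonicity and divides $\theta$ by $LR^2$. We may therefore assume that

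$$0\in C,\qquad\operatorname{diam}C\le1,\qquad\|F(x)\|\le1,\qquad\|F(x)-F(y)\|\le\|x-y\|.\tag{6}$$

The function $\sigma(x,\cdot)$ is then sublinear, and

$$|\sigma(x,d)-\sigma(x,d')|\le\|d-d'\|,\qquad|\sigma(x,d)-\sigma(x',d)|\le\|x-x'\|\,\|d\|.\tag{7}$$

Thus $\theta$ is 2-Lipschitz with values in $[0,1]$. By weak compactness of $C$, there is a point $w(x)\in C$ with $\sigma(x,w(x)-x)=-\theta(x)$. For $a\in E^*$, define

$$q_a(x)=\Pi_{K(x)}J^{-1}a,\qquad\Psi_a(x)=\min_{K(x)}g_a,\qquad G_a(x)=g_a(x)-\Psi_a(x).$$

If $\|a\|\le1$, then $g_a$ is 4-Lipschitz on $C$. Since $x\in K(x)$, inequality (4) then gives

$$\phi(x,q_a(x))\le G_a(x)\le4.\tag{8}$$

**Algorithm 3.1.** Let $E$ be smooth and uniformly convex, with $\omega$ as in Lemma 2.4. Set $x_0=0$, $T_0=1$ and $z_j^0=0$ for all $j\ge2$. For $k=0,1,\dots$, proceed as follows.

*Step I:* Compute $\varepsilon_k=\theta(x_k)$ and $w_k=w(x_k)$. Stop if $\varepsilon_k=0$. Otherwise, put

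$$a_k=-\sum_{j\ge2}2^{-j}Jz_j^k,\qquad q_k=q_{a_k}(x_k),$$

$$s_k=\frac{\omega(\varepsilon_k/2)}{10},\qquad\gamma_k=\omega\Big(\frac{s_k\varepsilon_k}{4}\Big),\qquad t_k=\frac{\varepsilon_k}{8}\,\omega\Big(\frac{\varepsilon_k}{T_k^2}\Big).$$

*Step II:* If $G_{a_k}(x_k)>\gamma_k$, take the *centering step*

$$x_{k+1}=x_k+t_k(q_k-x_k),\qquad T_{k+1}=T_k+t_k.$$

Otherwise, take the *descent step*

$$x_{k+1}=x_k+s_k(w_k-x_k),\qquad T_{k+1}=T_k.$$

*Step III:* Compute $y_k=q_{a_k}(x_{k+1})$ and $I_k=\{j\ge2:\|y_k-z_j^k\|>2^{-j}\}$. Set $z_j^{k+1}=y_k$ for $j\in I_k$, and $z_j^{k+1}=z_j^k$ for the other $j$.

The points $x_k$, $y_k$ and $z_j^k$ lie in $C$, so $\|a_k\|\le1/2$. By induction, the sequence $(z_j^k)_j$ is eventually constant for each $k$, so only finitely many points are stored. An iteration uses one new value of $F$ and solves three convex programs. For $P=\mathbb R^m_+$, the set $K(x)$ is the intersection of $C$ with $m$ half-spaces.

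Quasimonotonicity enters the analysis only through the following lemma.

**Lemma 3.2.** *Let $x,p\in C$ and $t\in(0,1]$. If $p\notin K(x)$, then $\sigma(x+t(p-x),\,p-x)\ge0$.*

*Proof.* Put $x'=x+t(p-x)$ and suppose that $\sigma(x',p-x)<0$. Then $F(x')(x-x')=-tF(x')(p-x)\in\operatorname{int}P$. Quasimonotonicity gives $F(x)(x-x')\in P$. Hence $F(x)(p-x)\in-P$, that is, $p\in K(x)$. $\square$

The next lemma bounds the loss in $\Psi_a$ caused by a centering step.

**Lemma 3.3.** *Let $\|a\|\le1$, $\theta(x)\ge\varepsilon>0$ and $0<t\le\varepsilon/2$. Put $q=q_a(x)$ and $x^+=x+t(q-x)$. Then*

$$g_a(x^+)\le g_a(x)-tG_a(x),\tag{9}$$

*and there is $p\in K(x)$ such that*

$$\Psi_a(x^+)\ge g_a(p)-\frac{8t}{\varepsilon}\Big(t\|q-x\|^2+\|p-q\|\,\|p-x\|\Big).\tag{10}$$

*Proof.* Inequality (9) follows from the convexity of $g_a$. Let $y=q_a(x^+)$ and $w=w(x)$. By (7),

$$\sigma(x^+,w-x)\le-\varepsilon+t\le-\varepsilon/2.$$

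Since $q\in K(x)$, (7) also gives $\sigma(x^+,q-x)\le t\|q-x\|^2$. As $y\in K(x^+)$, it follows that

$$\sigma(x^+,y-x)\le\sigma(x^+,y-x^+)+t\,\sigma(x^+,q-x)\le t^2\|q-x\|^2.$$

Put $p_\beta=(1-\beta)y+\beta w$. The set $K(x)$ is closed and contains $p_1=w$, so there is a smallest $\alpha\in[0,1]$ with $p_\alpha\in K(x)$. Let $p=p_\alpha$.

For $0\le\beta<\alpha$, the point $x+t(p_\beta-x)$ is at distance $t\|p_\beta-q\|$ from $x^+$. Lemma 3.2, (7) and sublinearity give

$$\begin{aligned}0&\le\sigma\big(x+t(p_\beta-x),\,p_\beta-x\big)\\&\le\sigma(x^+,p_\beta-x)+t\|p_\beta-q\|\,\|p_\beta-x\|\\&\le t^2\|q-x\|^2-\frac{\beta\varepsilon}{2}+t\|p_\beta-q\|\,\|p_\beta-x\|.\end{aligned}$$

Letting $\beta\uparrow\alpha$, we obtain

$$\alpha\le\frac{2t}{\varepsilon}\Big(t\|q-x\|^2+\|p-q\|\,\|p-x\|\Big),$$

which also holds if $\alpha=0$. Finally, $\|p-y\|\le\alpha$, so $\Psi_a(x^+)=g_a(y)\ge g_a(p)-4\alpha$. $\square$

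We now show that a descent step from a well-centered point puts the new projection inside the old set $K(x)$, with a margin.

**Lemma 3.4.** *Let $\|a\|\le1$, $\theta(x)\ge\varepsilon>0$ and $0<s\le\varepsilon$. Put $x^+=x+s(w(x)-x)$, $y=q_a(x^+)$ and $b=\|y-x^+\|$. Then:*

(i) $\sigma(x,y-x)\le s(b-\varepsilon)$;

(ii) *there is $p\in K(x)$ with $\|p-y\|\le sb/\varepsilon$;*

(iii) *if $E$ is uniformly convex, $s\le\omega(\varepsilon/2)/10$ and $G_a(x)\le4s$, then $\sigma(x,y-x)\le-s\varepsilon/2$.*

*Proof.* Write $w=w(x)$. Since $y\in K(x^+)$, (7) gives $\sigma(x,y-x^+)\le sb$. Now (i) follows from $y-x=(y-x^+)+s(w-x)$.

For (ii), put $\alpha=sb/\varepsilon\le1$ and $p=(1-\alpha)y+\alpha w$. Then $\sigma(x,p-x)\le sb-\alpha\varepsilon=0$ and $\|p-y\|\le\alpha$.

For (iii), we apply (4) to $x^+\in K(x^+)$ and use $g_a(p)\ge\Psi_a(x)$. This gives

$$\omega(b)\le g_a(x^+)-g_a(y)\le\big(g_a(x)+4s\big)-\Big(g_a(p)-\frac{4sb}{\varepsilon}\Big)\le8s+\frac{4sb}{\varepsilon}.$$

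If $b>\varepsilon/2$, this and the convexity of $\omega$ yield the contradiction

$$\omega(b)<\frac{20sb}{\varepsilon}\le\frac{2b}{\varepsilon}\,\omega(\varepsilon/2)\le\omega(b).$$

Hence $b\le\varepsilon/2$, and (iii) follows from (i). $\square$

**Lemma 3.5.** *Suppose that Algorithm 3.1 does not stop, and let $D$ be the set of indices of its descent steps. Then $\sum_{k\in D}\gamma_k<\infty$, and $\{q_k\}$ converges strongly.*

*Proof.* Define

$$h_k(y)=\frac32\|y\|^2-\sum_{j\ge2}2^{-j}\phi(y,z_j^k),\qquad H_k=\min_{K(x_k)}h_k.$$

Since $\sum_{j\ge2}2^{-j}=1/2$, the function $h_k-g_{a_k}$ is constant. Thus $H_k=h_k(q_k)$, and $y_k$ minimizes $h_k$ on $K(x_{k+1})$. Also, $H_0=0$ and $H_k\le3/2$. We estimate the effect of each part of an iteration.

*Centering steps.* Put $\delta=\varepsilon_k/T_k^2$ and $A=8t_k/\varepsilon_k=\omega(\delta)$. Note that $t_k\le\min\{\delta,\varepsilon_k/2\}$. By (10), (4) and (5), there is $b\in[0,1]$ such that

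$$h_k(y_k)-H_k\ge\omega(b)-A(t_k+b).$$

If $b\le\delta$, the right-hand side is at least $-2A\delta$. If $b>\delta$, then $\omega(b)\ge A\ge Ab$, and the same bound holds. Therefore,

$$h_k(y_k)\ge H_k-\frac{16t_k}{T_k^2},\qquad k\notin D.\tag{11}$$

*Descent steps.* Here $G_{a_k}(x_k)\le\gamma_k\le4s_k$. By (8) and (5),

$$\|x_k-q_k\|\le s_k\varepsilon_k/4,\qquad k\in D.\tag{12}$$

Lemma 3.4(iii) and (7) show that $y_k\in K(x_k)$ and $\|y_k-x_k\|\ge s_k\varepsilon_k/2$. Hence $\|y_k-q_k\|\ge s_k\varepsilon_k/4$, and (4) gives

$$h_k(y_k)\ge H_k+\gamma_k,\qquad k\in D.\tag{13}$$

*Step III.* Let $p\in K(x_{k+1})$. By (4), $h_k(p)\ge h_k(y_k)+\phi(p,y_k)$. Since $\sum_{j\in I_k}2^{-j}\le1/2$, we get

$$\begin{aligned}h_{k+1}(p)&=h_k(p)+\sum_{j\in I_k}2^{-j}\big(\phi(p,z_j^k)-\phi(p,y_k)\big)\\&\ge h_k(y_k)+\sum_{j\in I_k}2^{-j}\big(\phi(p,z_j^k)+\phi(p,y_k)\big).\end{aligned}$$

For $j\in I_k$, one of $\|p-z_j^k\|$ and $\|p-y_k\|$ exceeds $2^{-j-1}$. Consequently,

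$$H_{k+1}\ge h_k(y_k)+\sum_{j\in I_k}2^{-j}\omega(2^{-j-1}).\tag{14}$$

As $T_{k+1}\le2T_k$, we have

$$\sum_{k\notin D}\frac{t_k}{T_k^2}\le2\sum_{k\ge0}\Big(\frac1{T_k}-\frac1{T_{k+1}}\Big)\le2.$$

Summing (11), (13) and (14) over $k$ now gives

$$\sum_{k\in D}\gamma_k+\sum_{k\ge0}\sum_{j\in I_k}2^{-j}\omega(2^{-j-1})\le\frac32+32.$$

This proves the first assertion. It also shows that each $j$ belongs to only finitely many sets $I_k$. So, for each $j$, the point $z_j^k$ is eventually independent of $k$, and $y_k$ eventually stays within $2^{-j}$ of it. Hence $\{y_k\}$ is a Cauchy sequence, and $\{a_k\}$ converges in norm.

Finally, $y_k$ and $q_{k+1}$ minimize $g_{a_k}$ and $g_{a_{k+1}}$, respectively, on the same set $K(x_{k+1})$. By (4) and (5),

$$\omega(\|y_k-q_{k+1}\|)\le g_{a_{k+1}}(y_k)-g_{a_{k+1}}(q_{k+1})\le2\|a_{k+1}-a_k\|\to0.$$

Thus $\{q_k\}$ converges to the limit of $\{y_k\}$. $\square$

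**Theorem 3.6.** *Let $C$ be a nonempty, bounded, closed and convex subset of a smooth and uniformly convex Banach space $E$. Let $F:C\to\mathcal L(E,Y)$ be Lipschitz and quasimonotone, normalized as in (6). Then Algorithm 3.1 either stops at a solution of (1) or generates a sequence $\{x_k\}$ that converges strongly to a solution of (1).*

*Proof.* Suppose that the algorithm does not stop, and let $x^*=\lim q_k$. Note that $\gamma_k$ is a strictly increasing function of $\varepsilon_k$ that vanishes only at $0$.

*Case 1.* The set $D$ is infinite. By Lemma 3.5, $\gamma_k\to0$ along $D$, so $\varepsilon_k\to0$ and $s_k\to0$ along $D$. By (12), both $x_k$ and $x_{k+1}$ tend to $x^*$ along $D$. The continuity of $\theta$ gives $\theta(x^*)=0$.

For large $n$, let $k$ be the largest element of $D$ below $n$. Then $x_n$ is a convex combination of $x_{k+1}$ and the points $q_i$ with $k<i<n$. Since $k\to\infty$ as $n\to\infty$, we obtain $x_n\to x^*$.

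*Case 2.* The set $D$ is finite, so that all steps from some index on are centering steps.

If $\sum t_k=\infty$, the inequality

$$\|x_{k+1}-x^*\|\le(1-t_k)\|x_k-x^*\|+t_k\|q_k-x^*\|$$

gives $x_k\to x^*$. Then $\gamma_k<G_{a_k}(x_k)\le4\|x_k-q_k\|\to0$, and so $\varepsilon_k\to0$.

If $\sum t_k<\infty$, then $\{x_k\}$ converges, because $\|x_{k+1}-x_k\|\le t_k$ for large $k$. Moreover, $\{T_k\}$ is bounded and $t_k\to0$, so the definition of $t_k$ forces $\varepsilon_k\to0$.

In either event, $\{x_k\}$ converges strongly to a zero of $\theta$. $\square$

If a tolerance is fixed in advance, the anchor need not move and the step sizes can be constant.

**Algorithm 3.7.** Let $E$ be smooth and 2-uniformly convex, with $\nu$ as in Lemma 2.4. Given $\varepsilon\in(0,1)$, put

$$s=\frac{\nu\varepsilon^2}{40},\qquad t=\frac{\nu^2\varepsilon^3}{4480}.$$

*Step I:* If $\theta(0)\le\varepsilon$, return $0$. Otherwise, let $x_0$ minimize $\sigma(0,\cdot)$ on $\{y\in C:\|y\|\le\varepsilon/8\}$.

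*Step II:* For $k=0,1,\dots$, return $x_k$ if $\theta(x_k)\le\varepsilon$. Otherwise, let $q_k$ be the point of least norm in $K(x_k)$, and set

$$x_{k+1}=\begin{cases}x_k+t(q_k-x_k),&\text{if }\|x_k\|^2-\|q_k\|^2>4s,\\x_k+s(w(x_k)-x_k),&\text{otherwise.}\end{cases}$$

**Theorem 3.8.** *In addition to the assumptions of Theorem 3.6, let $E$ be 2-uniformly convex. Then Algorithm 3.7 returns an $\varepsilon$-solution after at most $3\cdot10^6\,\nu^{-3}\varepsilon^{-6}$ iterations. In terms of the data before the normalization (6), an $\varepsilon$-solution is found within*

$$3\cdot10^6\,\nu^{-3}\,(LR^2/\varepsilon)^6$$

*iterations.*

*Proof.* We may assume that $\theta(0)>\varepsilon$. We take $a=0$ and drop this subscript. Put $\kappa=\varepsilon/28$, so that $t=\kappa\nu^2\varepsilon^2/160$, and let

$$\Phi(x)=\Psi(x)-\kappa G(x)=(1+\kappa)\Psi(x)-\kappa\|x\|^2.$$

Note that $\Phi\le\Psi\le1$.

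First, we show that $\Phi(x_0)\ge\varepsilon^2/400$. Put $l=\varepsilon/8$ and $\eta=-\sigma(0,x_0)\in[0,l]$. Suppose that some $y\in K(x_0)$ has $\|y\|<l/2$. By (7),

$$\sigma(0,y)\le\sigma(0,y-x_0)-\eta\le\|x_0\|\,\|y-x_0\|-\eta\le\tfrac32l^2-\eta.$$

The point $p=(1-l/2)y+(l/2)w(0)$ lies in $C$ and has norm at most $l$. But

$$\sigma(0,p)\le-\eta+2l^2-l\varepsilon/2<-\eta,$$

contrary to the choice of $x_0$. Hence $\Psi(x_0)\ge l^2/4$, and $\Phi(x_0)\ge(1/4-\kappa)l^2\ge\varepsilon^2/400$.

Next, let $x$ be an iterate with $\theta(x)>\varepsilon$ and $\Phi(x)\ge\varepsilon^2/400$. Let $q$ be the point of least norm in $K(x)$, and let $x^+$ be the next iterate. We claim that

$$\Phi(x^+)\ge\Phi(x)+2\kappa ts.\tag{15}$$

*Case 1.* $G(x)>4s$. Put $\rho=\|q-x\|$ and $A=8t/\varepsilon\le\nu/2$. Let $b=\|p-q\|$, with $p$ as in Lemma 3.3. Since $\|p-x\|\le b+\rho$, inequalities (10) and (4) give

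$$\Psi(x^+)-\Psi(x)\ge\nu b^2-A(t\rho^2+b^2+b\rho)\ge-\Big(At+\frac{A^2}{2\nu}\Big)\rho^2\ge-\frac{40t^2\rho^2}{\nu\varepsilon^2}.$$

By (8), $\nu\rho^2\le G(x)$, so the last expression is at least $-\kappa tG(x)/4$. Together with (9), this yields

$$\Phi(x^+)-\Phi(x)\ge\kappa tG(x)-\tfrac14(1+\kappa)\kappa tG(x)\ge\tfrac12\kappa tG(x)\ge2\kappa ts.$$

*Case 2.* $G(x)\le4s$. Put $r=\|q\|$. Then $r^2=\Psi(x)\ge\Phi(x)$, so $r\ge\varepsilon/20$. Let $y$ be the point of least norm in $K(x^+)$. By Lemma 3.4(iii) and (7), every point of $C$ within distance $s\varepsilon/2$ of $y$ belongs to $K(x)$. Since $[0,y]\subset C$ and $0\notin K(x)$, it follows that $\|y\|\ge r+s\varepsilon/2$. Thus

$$\Psi(x^+)-\Psi(x)\ge rs\varepsilon.$$

Also, $\|x\|^2\le r^2+4s\le41r^2$ and $s\le r/2$. Hence

$$\|x^+\|^2-\|x\|^2\le2s\|x\|+s^2\le14rs.$$

Combining these estimates, we get

$$\Phi(x^+)-\Phi(x)\ge rs\varepsilon-14\kappa rs=\frac{rs\varepsilon}{2}\ge\frac{s\varepsilon^2}{40}\ge2\kappa ts.$$

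This proves (15). By induction, it holds at every iteration. Since $0\le\Phi(x_k)\le1$, the number of iterations is at most $1/(2\kappa ts)=2{,}508{,}800\,\nu^{-3}\varepsilon^{-6}$. $\square$

For the existence of a solution, no condition on the geometry of the space is needed.

**Theorem 3.9.** *Let $E$ and $Y$ be real Banach spaces, and let $P\ne Y$ be a closed convex cone in $Y$ with nonempty interior. Let $C\subset E$ be nonempty, convex and weakly compact. If $F:C\to\mathcal L(E,Y)$ is locally Lipschitz and quasimonotone, then (1) has a solution.*

*Proof.* We first reduce the problem to the setting of (6).

Let $r(x)$ be the largest $r\in(0,1]$ such that, on $\{y\in C:\|y-x\|<r\}$, the operator $F$ is $(1/r)$-Lipschitz and bounded by $1/r$. The function $r(\cdot)$ is 1-Lipschitz. Suppose that $r(y)\le r(x)$. If $\|x-y\|<r(x)$, then

$$\|r(x)^2F(x)-r(y)^2F(y)\|\le r(x)\|x-y\|+\frac{r(x)^2-r(y)^2}{r(x)}\le3\|x-y\|.$$

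Otherwise, the left-hand side is at most $r(x)+r(y)\le2\|x-y\|$. So $r^2F$ is Lipschitz. It is quasimonotone and has the same solutions as $F$, so we may assume that $F$ is Lipschitz.

Let $\iota$ be the injection given by Lemma 2.5(a). Then $\iota^{-1}(C)$ is a bounded, closed and convex subset of a reflexive space, and $\iota$ maps it onto $C$. The operator $z\mapsto F(\iota z)\circ\iota$ is Lipschitz and quasimonotone on this set, and $\iota$ maps its solutions to solutions of (1). By Lemma 2.5(b), we may therefore assume that $E$ is reflexive, smooth and locally uniformly convex, and that (6) holds.

Local uniform convexity gives the following implication for sequences in $C$:

$$y_n\to p,\quad g_a(x_n)+g_a(y_n)-2g_a\Big(\frac{x_n+y_n}{2}\Big)\to0\quad\Longrightarrow\quad x_n\to p.\tag{16}$$

In particular, every minimizing sequence of $g_a$ on $K(x)$ converges to $q_a(x)$.

Suppose that (1) has no solution, so that $\theta>0$ on $C$. For $\|a\|\le1$ and $\alpha\in(0,1]$, the point $(1-\alpha)q_a(x)+\alpha w(x)$ belongs to $K(x')$ whenever $x'\in C$ and $\|x'-x\|\le\alpha\theta(x)/2$, by (7). For such $x'$ we have $\Psi_a(x')\le\Psi_a(x)+4\alpha$. Hence $\Psi_a$ is upper semicontinuous. Put

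$$V(a)=\sup_{x\in C}\Psi_a(x),\qquad a\in E^*.$$

This function is 2-Lipschitz.

*Step 1. For $\|a\|\le1$ and $\eta>0$, there is $x\in C$ with $\Psi_a(x)\ge V(a)-\eta$ and $G_a(x)\le\eta$.*

Put $\kappa=\eta/8$ and $\Phi=\Psi_a-\kappa G_a=(1+\kappa)\Psi_a-\kappa g_a$. By (8), some $x'\in C$ satisfies $\Phi(x')\ge V(a)-\eta$. Lemma 2.5(d) gives $x\in C$ with $\Psi_a(x)\ge\Phi(x)\ge V(a)-\eta$ and

$$\Phi(y)\le\Phi(x)+\kappa\eta\|y-x\|,\qquad\forall y\in C.\tag{17}$$

Let $q=q_a(x)$ and $x_t=x+t(q-x)$. For small $t>0$, let $p_t$ be the point in (10), with $\varepsilon=\theta(x)$. Along any sequence $t\downarrow0$ on which $\Psi_a(x_t)<\Psi_a(x)$, inequality (10) shows that $\{p_t\}$ is a minimizing sequence of $g_a$ on $K(x)$. Hence $p_t\to q$ along it. Using (10) again, with $g_a(p_t)\ge\Psi_a(x)$, we conclude that $\Psi_a(x_t)\ge\Psi_a(x)-o(t)$ as $t\downarrow0$. By (9),

$$\Phi(x_t)\ge\Phi(x)+\kappa tG_a(x)-o(t).$$

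Since $\|x_t-x\|\le t$, comparison with (17) gives $G_a(x)\le\eta$.

*Step 2. There are $a\in E^*$ with $\|a\|<1$ and $p\in C$ such that $\Psi_a(p)=g_a(p)=V(a)$.*

By Lemma 2.5(c) and reflexivity, there are $a$ with $\|a\|<1$ and $p\in E$ such that

$$V(a+c)\le V(a)-2\langle p,c\rangle+o(\|c\|).$$

Given $\delta\in(0,1)$, choose $\rho\in(0,1)$ such that $V(a+c)+2\langle p,c\rangle\le V(a)+\delta\rho$ for $\|c\|\le\rho$. Let $x_\delta$ be the point given by Step 1 for $\eta=\delta\rho$. Then

$$\sup_{\|c\|\le\rho}\ \min_{y\in K(x_\delta)}\big(g_a(y)-2\langle y-p,c\rangle\big)\le V(a)+\delta\rho.$$

The set $K(x_\delta)$ is weakly compact and convex. The function in parentheses is convex and weakly lower semicontinuous in $y$, and affine in $c$. By the minimax theorem, there is $y_\delta\in K(x_\delta)$ with

$$g_a(y_\delta)+2\rho\|y_\delta-p\|\le V(a)+\delta\rho.$$

As $g_a\ge V(a)-\delta\rho$ on $K(x_\delta)$, we get $\|y_\delta-p\|\le\delta$. In particular, $p\in C$.

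The points $x_\delta$, $y_\delta$ and their midpoint lie in $K(x_\delta)$, and the values of $g_a$ at all three are within $\delta\rho$ of $V(a)$. By (16), $x_\delta\to p$ as $\delta\to0$. Hence $g_a(p)=V(a)$, and upper semicontinuity gives $\Psi_a(p)=V(a)$.

*Step 3. A descent step from $p$ gives a contradiction.*

By Step 2, $q_a(p)=p$. Apply Lemma 3.4 at $x=p$ with $\varepsilon=\theta(p)$, and write $x_s$ and $y_s$ for the points $x^+$ and $y$ defined there. Then

$$g_a(y_s)=\Psi_a(x_s)\le V(a)=g_a(p).\tag{18}$$

By Lemma 3.4(ii), $y_s$ is within $s/\varepsilon$ of a point of $K(p)$. By (18), these points form a minimizing sequence of $g_a$ on $K(p)$ as $s\downarrow0$. Thus $y_s\to p$, and $\|y_s-x_s\|<\varepsilon$ for small $s$.

For such $s$, Lemma 3.4(i) gives $\sigma(p,y_s-p)<0$. So $y_s\in K(p)$ and $y_s\ne p$. Since $p$ is the unique minimizer of $g_a$ on $K(p)$, this contradicts (18). $\square$

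These results carry over to equilibrium problems that are differentiable in the second variable, including the weak GVMEP with such data.

**Corollary 3.10.** *Let $C\subset E$ be nonempty, convex and weakly compact. Suppose that $\Theta:C\times C\to Y$ satisfies the following conditions for all $x,y\in C$:*

(a) *$\Theta(x,x)=0$, and $\Theta(x,\cdot)$ is $P$-convex;*

(b) *$\Theta(x,y)\in\operatorname{int}P$ implies $\Theta(y,x)\in-P$;*

(c) *$\lim_{t\downarrow0}t^{-1}\Theta(x,x+t(y-x))=F(x)(y-x)$, where $F:C\to\mathcal L(E,Y)$ is Lipschitz.*

*Then (2) has a solution. If $E$ is smooth and uniformly convex, Algorithm 3.1 applied to $F$, after the normalization (6), stops at or converges strongly to a solution of (2).*

*Proof.* By (a), $t\Theta(x,y)-\Theta(x,x+t(y-x))\in P$ for $t\in(0,1]$. Since $P$ is closed, (c) gives

$$\Theta(x,y)-F(x)(y-x)\in P.\tag{19}$$

Hence every solution of (1) solves (2).

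If $F(x)(y-x)\in\operatorname{int}P$, then $\Theta(x,y)\in\operatorname{int}P$ by (19), and $\Theta(y,x)\in-P$ by (b). Applying (19) with $x$ and $y$ interchanged, we get $F(y)(x-y)\in-P$. Thus $F$ is quasimonotone, and Theorems 3.6 and 3.9 apply. $\square$

## 4 Examples

The first example shows that our results cannot be obtained by fixing weights for the criteria and applying a theorem for scalar quasimonotone operators.

**Example 4.1.** Let $E=Y=\mathbb R^3$ and $P=\mathbb R^3_+$. For $\delta>0$, choose matrices $A_1,A_2,A_3$ with

$$\langle A_id,d\rangle=Q_i(d):=d_jd_l-d_i^2+\delta\|d\|^2,\qquad\{i,j,l\}=\{1,2,3\}.$$

Define $(F(x)d)_i=d_i+\langle A_ix,d\rangle$. The skew-symmetric parts of the $A_i$ are arbitrary, so $F$ need not be a derivative.

If $\|d\|=1$, $d\in P$ and $d_i=0$, then $Q_i(d)\ge\delta$. By compactness, there is a closed ball $C$ centered at $0$ such that, for $x\in C$ and $d\ne0$,

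$$F(x)d\in P\ \text{ and }\ (F(x)d)_i=0\quad\Longrightarrow\quad Q_i(d)>0.$$

The derivative of $t\mapsto(F(x+td)d)_i$ is $Q_i(d)$. So if $F(x)d\in\operatorname{int}P$, no coordinate of $F(x+td)d$ can be the first to reach zero as $t$ increases with $x+td\in C$. Hence $F$ is quasimonotone, and even weakly pseudomonotone, on $C$.

Now let $\xi\ge0$ with $\xi_1+\xi_2+\xi_3=1$, and put $Q_\xi=\sum_i\xi_iQ_i$. For $\delta=0$, the trace of $Q_\xi$ on the plane $\xi^\perp$ is

$$-\frac1{\|\xi\|^2}\Big(\sum_{i\ne j}\xi_i\xi_j^2+3\xi_1\xi_2\xi_3\Big).$$

This is negative unless $\xi$ is a coordinate vector $e_i$, and in that case $Q_\xi(e_j-e_l)=-1$. By compactness of the set of weights, we can fix $\delta>0$ so small that every $\xi$ admits a vector $d\perp\xi$ with $Q_\xi(d)<0$.

For this $d$, the function $\langle\xi,F(td)d\rangle=tQ_\xi(d)$ changes sign from positive to negative at $t=0$. Thus no scalarization $\xi\circ F$ is quasimonotone on $C$.

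The second example shows that Theorem 3.9 is false for weakly quasimonotone operators, even polynomial ones in a Hilbert space. It uses a variant of Kakutani's fixed point free map [25].

**Example 4.2.** Let $E=\ell_2$, $C=\{x\ge0:\|x\|\le1\}$, $Y=\mathbb R\times\ell_2$ and $P=\{(t,z):\|z\|\le t\}$. Let $S$ be the right shift, and put

$$Ux=\tfrac12(1-\|x\|^2)e_1+Sx,\qquad v(x)=x-Ux.$$

The map $U$ sends $C$ into $C$ and has no fixed point. Writing $v=v(x)$, define

$$F(x)d=\Big(\tfrac17\|v\|^2\langle v,d\rangle,\ \|v\|^2d-\langle v,d\rangle v\Big).$$

Then $F$ is Lipschitz on $C$, and $F(x)(Ux-x)=(-\|v\|^4/7,\,0)\in-\operatorname{int}P$. So (1) has no solution.

We show that $F$ is weakly quasimonotone. If $\|n\|=1$ and $F(x)n\in\operatorname{int}P$, the angle between $n$ and $v(x)$ is acute and its tangent is less than $\|v(x)\|/7$. Hence

$$\big\|v(x)-\|v(x)\|n\big\|\le\|v(x)\|^2/7.\tag{20}$$

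Suppose that $F(x)(y-x)\in\operatorname{int}P$ and $F(y)(y-x)\in-\operatorname{int}P$. Put

$$n=\frac{y-x}{\|y-x\|},\qquad z=\frac{x+y}{2},\qquad\mu=\|v(x)\|+\|v(y)\|\in(0,4],\qquad\lambda=\frac{\mu}{\|y-x\|}\ge\frac\mu2.$$

By (20), applied at $x$ with $n$ and at $y$ with $-n$, the vector

$$r=\frac{\mu n+v(y)-v(x)}{\|y-x\|}=(1+\lambda)n-Sn+\langle z,n\rangle e_1$$

has norm at most $\lambda\mu/7$. The operator $B=((1+\lambda)I-S)^{-1}$ satisfies

$$\|B\|\le1/\lambda,\qquad Be_1\ge0,\qquad\|Be_1\|^2=\frac1{\lambda^2+2\lambda}\le\frac1\mu.$$

We have $n=Br-\langle z,n\rangle Be_1$. Taking the inner product with $z$ and using $\langle z,Be_1\rangle\ge0$, we get $|\langle z,n\rangle|\le\|Br\|\le\mu/7$. Therefore $1=\|n\|\le(\mu+\sqrt\mu)/7\le6/7$, a contradiction.

## 5 Conclusion

Vector-valued criteria and quasimonotonicity can be handled in a single problem, without a fixed scalarization or a Minty solution. For Lipschitz operators, we obtained existence on every nonempty weakly compact convex set. On such sets we also obtained strong convergence in smooth uniformly convex spaces, and a dimension-free polynomial iteration bound in smooth 2-uniformly convex spaces.

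**Remark 5.1.**

(i) For $Y=\mathbb R$, Theorem 3.6 applies to the variational inequality of [1] without semistrictness or weak sequential continuity, provided that $F$ is Lipschitz and $C$ is bounded. We do not treat the additional split and fixed point conditions of [1].

(ii) The classical existence theorems need only hemicontinuity of $F$, so Theorem 3.9 does not contain them. We do not know whether local Lipschitz continuity can be weakened to continuity in that theorem.

(iii) The bound in Theorem 3.8 is proved for Algorithm 3.7 only. It counts iterations, with the convex subproblems solved exactly, and we do not claim that the exponent 6 is optimal.
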